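# How Sparse Is a Boostable Perceptron?

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority vote of $s$ conjunctions of at most $k$ inputs has, under every distribution, correlation at least $1/s$ with one such conjunction. This property is all that boosting needs in order to learn sparse perceptrons. We determine how much sparseness the property implies in return. A Boolean function that has it is a majority vote of $O(s^{3/2})$ conjunctions if $k=1$, of $O(s^{5/2})$ if $k=2$, and of $O(s^3)$ for each fixed $k\ge3$. If real weights are allowed, $O(s^{\min(k,3)})$ non-zero weights suffice. All of these bounds are optimal up to constant factors.

## 1 Introduction

Perceptrons with few, small integer weights are among the easiest classifiers to read, since a prediction can be checked by counting votes. Jackson and Craven (1996) showed how to learn them by boosting. Their analysis uses one fact about a target of size $s$: under every distribution, some feature has correlation at least $1/s$ with it. Their algorithm therefore learns every function with this property. We ask how far such a function can be from a sparse perceptron. By duality, this asks for the cost of replacing real weights that achieve a given margin by integer weights, or by fewer weights, without changing the function.

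Two general bounds are known for functions of $n$ inputs. Boosting over the whole cube gives size $O(ns^2)$ (Goldmann et al., 1992; Freund, 1995). Scaling and rounding loses a factor polynomial in the number of features (see, e.g., Van den Nest, 2010; Sherstov, 2011). For ordinary perceptrons, Kawana and Matsui (2021) reduce the scaling factor to about $0.586n$. Since only $O(s)$ inputs can be relevant, these results give size $O(s^2)$ for $k=1$ and $O(s^3)$ in general. Long (2021) shows that on arbitrary data matrices, rounding cannot improve on the guarantee of boosting. His gaps concern samples, whereas our functions are defined on the whole cube.

We find the exact exponent for every order $k$. The main upper bound is for $k=1$, where the exponent is $3/2$, below the quadratic dependence of both known methods. The upper bounds for $k\ge2$ follow from routine random rounding. Three separate constructions show that none of the bounds can be improved.

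## 2 Sparse and Boostable Perceptrons

We use the definitions of Jackson and Craven. For $S\subseteq[n]$ write $x_S=\prod_{i\in S}x_i$. The set $C_k$ consists of the $\pm1$-valued conjunctions $2x_S-1$ with $|S|\le k$ and their negations. The *size* of $f:\{0,1\}^n\to\{-1,+1\}$ as a $k$-perceptron is the least number of members of $C_k$, with repetition, whose sum is nowhere zero and has sign $f$.

Call $f$ *$s$-boostable* if for every distribution $D$ on $\{0,1\}^n$ some $h\in C_k$ has $E_D[fh]\ge1/s$. Let $\mathcal B_{k,s}$ be the class of these functions, on any number of inputs.

**Lemma 1 (Goldmann, Håstad, Razborov)** *Every $k$-perceptron of size at most $s$ belongs to $\mathcal B_{k,s}$.*

Our result is the sharp converse. Throughout, $k$ is fixed and implied constants depend only on $k$.

**Theorem 2** *As $s\to\infty$, the largest size of a function in $\mathcal B_{k,s}$, and the largest number of non-zero real weights on $C_k$ needed to represent one, are as shown in Table 1.*

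Table 1: Worst-case complexity of an $s$-boostable function.

| order | size | non-zero real weights |
|---|---|---|
| $k=1$ | $\Theta(s^{3/2})$ | $\Theta(s)$ |
| $k=2$ | $\Theta(s^{5/2})$ | $\Theta(s^2)$ |
| $k\ge3$ | $\Theta(s^3)$ | $\Theta(s^3)$ |

It is convenient to work with multilinear polynomials $p=\sum_{|S|\le k}p_Sx_S$. We write $\|p\|_r$ for the $\ell_r$ norm of the coefficients, and say that $p$ *represents* $f$ if $fp>0$ on the cube. We translate between the two languages as follows.

- By the minimax theorem, every $f\in\mathcal B_{k,s}$ has a $p$ with $fp\ge1$ and $\|p\|_1\le3s$. Conversely, $fp\ge1$ and $\|p\|_1\le s$ imply $f\in\mathcal B_{k,s}$.
- The size of $f$ is within a factor of 3 of the least $\|Z\|_1$ over integer polynomials $Z$ of degree at most $k$ that represent $f$.
- The least number of non-zero real weights is within 1 of the least number of monomials in a representation of degree at most $k$.

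If $fp\ge1$ and $f$ depends on $x_i$, then the coefficients of the monomials containing $x_i$ have total magnitude at least 2. Hence a function in $\mathcal B_{k,s}$ has $O(s)$ relevant inputs. For the upper bounds we set the others to zero and assume $n=O(s)$. In particular, $O(s^k)$ non-zero weights always suffice.

## 3 The Rounding Algorithms

In this section we prove the remaining upper bounds. We first dispose of higher orders and then develop the rounding method for $k=1$.

### 3.1 Random Rounding

Let $fp\ge1$ and $\|p\|_1\le3s$. Form $Z$ by rounding each coefficient of $\lambda p$ independently to an adjacent integer, preserving its mean. At a fixed input, the error $Z-\lambda p$ is a sum of independent centered variables bounded by 1, with total variance $V=O(\min(s^k,\lambda s))$. Bernstein's inequality gives
$$\Pr\big[|Z(x)-\lambda p(x)|\ge\lambda\big]\le2\exp\left(-\frac{\lambda^2}{2V+2\lambda/3}\right).$$
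For a large constant $C$, this is at most $2^{-n-2}$ if $\lambda=Cs^2$, or if $k=2$ and $\lambda=Cs^{3/2}$. Also $E\|Z\|_1=\lambda\|p\|_1$. By the union bound and Markov's inequality, some outcome represents $f$ and has $\|Z\|_1\le6\lambda s$. The size is thus $O(s^3)$ for all $k$ and $O(s^{5/2})$ for $k=2$.

### 3.2 The Structure of Light Weights

Now let $k=1$ and let $f$ be non-constant. Complementing inputs changes the norm of a linear polynomial by at most a factor of 2. We may therefore assume that there are weights $w_i\ge1$, of total at most $3s$, and a threshold $\theta\in(0,3s)$ with
$$f(S)\,\big(w(S)-\theta\big)\ge1\qquad\text{for all }S\subseteq[n].\tag{1}$$
Here inputs are identified with sets of *items*, and $w(S)=\sum_{i\in S}w_i$.

Scaling by about $\sqrt s$ lets us absorb about $\sqrt s$ rounding errors. This is enough for the items heavier than $\sqrt s$, but there may be many more light items. We first show that a set of light items either has closely spaced subset sums or lies almost entirely near a lattice. We then show that weights near a lattice can be moved onto it. The first statement is in the spirit of results on progressions in integer subset sums (e.g., Szemerédi & Vu, 2006), though we do not use them.

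**Lemma 3** *Let $P$ be a set of items with weights in $[1,\ell]$. There is $E\subseteq P$ with $|E|\le100\ell$ such that at least one of the following holds.*

*(a) There are subset sums $t_0<\dots<t_m$ of $E$ with consecutive differences less than 1 and $t_m-t_0\ge\ell$.*

*(b) There are integers $1\le a_i\le3w_i$, for $i\in P\setminus E$, with $|a_iw_j-a_jw_i|\le1/6$ for all $i,j\in P\setminus E$.*

*Proof.* For finite $X\subset\mathbb R$, let $F(X)$ be the union of the intervals $[x-\frac14,x'+\frac14]$ over all $x,x'\in X$ with $0\le x'-x<1$. This operation is monotone in $X$ and commutes with translation. The components of $F(X)$, and the gaps between them, have length at least $1/2$. Thus the *endpoints* of the components are at least $1/2$ apart. Let $\mu(X)$ be the measure of $F(X)\cap[-\ell,3\ell]$, and run the procedure in Figure 1.

> **Select**
> **Input:** items $P$ with weights in $[1,\ell]$
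> 1. $X\leftarrow\{0\}$, $E\leftarrow\emptyset$
> 2. **while** some $i\in P\setminus E$ and $\sigma=\pm1$ satisfy $\mu(X\cup(X+\sigma w_i))\ge\mu(X)+\frac1{25}$ **do**
> 3. &emsp; $X\leftarrow X\cup(X+\sigma w_i)$, $E\leftarrow E\cup\{i\}$
>
> **Output:** $E$ and $X$

Figure 1: Selecting the exceptional items.

Since $\mu\le4\ell$, we end with $|E|\le100\ell$. The set $X$ contains 0 and is a translate of the set of subset sums of $E$.

Write $F=F(X)$ and $I=[-\ell,2\ell]$, and fix $i\in P\setminus E$. By the stopping rule, each of the sets $(F\pm w_i)\setminus F$ has measure less than $1/25$ inside $[-\ell,3\ell]$. So the points $x\in I$ for which exactly one of $x$ and $x+w_i$ lies in $F$ have measure less than $2/25$.

Let $\nu_i(x)$ count the endpoints in $(x,x+w_i]$. We have just shown that $\nu_i$ is odd on a subset of $I$ of measure less than $2/25$. Every subinterval of $I$ of length $1/5$ therefore contains a point where $\nu_i$ is even. Moreover, the spacing of the endpoints gives $|\nu_i(x)-\nu_i(x')|\le1$ whenever $|x-x'|<1/2$. It follows that $\nu_i$ takes exactly one even value $a_i$ on $I$, and differs from it by at most 1 throughout $I$. Hence
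$$\int_I|\nu_i-a_i|<\tfrac2{25},\qquad a_i\le2w_i+1\le3w_i.\tag{2}$$

Suppose some $a_i$ is zero. An endpoint $e\in[0,2\ell]$ would make $\nu_i\ge1$ on $[e-w_i,e)\subseteq I$, contradicting (2). Since $0\in F$, the interval $[0,2\ell]$ lies in one component of $F$. The points of $X$ in that component give (a).

Otherwise every $a_i$ is positive. Let $\Phi(x)$ count the endpoints that are at most $x$. Then
$$\int_0^{w_j}\nu_i=\int_0^{w_i+w_j}\Phi-\int_0^{w_i}\Phi-\int_0^{w_j}\Phi=\int_0^{w_i}\nu_j .$$
By (2), $|a_iw_j-a_jw_i|<4/25<1/6$, which gives (b). ∎

Moving the weights in case (b) onto a lattice may change some subset sums by far more than the margin. Nevertheless it does not change the function. The exchange step in the next proof is the one-dimensional Steinitz argument, as used by Eisenbrand and Weismantel (2020).

**Lemma 4** *Assume (1), and let the non-empty set $R$ of items have integers $a_i$ as in Lemma 3(b). Put $d=w(R)/a(R)$, so that $d\ge1/3$. Let $w'_i=da_i$ on $R$ and $w'_i=w_i$ elsewhere. Then $f(S)(w'(S)-\theta)\ge1/2$ for all $S$.*

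*Proof.* Let $M=a_j$ be the largest of the $a_i$, and let $d_0=w_j/M$. Then $|w_i-d_0a_i|\le1/(6M)$ on $R$. Summing over $R$ and using $|R|\le a(R)$ gives $|d-d_0|\le1/(6M)$. Therefore, writing $\delta=w-w'$, all $T,T'\subseteq R$ satisfy
$$|\delta(T)-\delta(T')|\le\frac{|T\triangle T'|+|a(T)-a(T')|}{6M}.\tag{3}$$

Suppose $f(S)=1$. Order $R$ by increasing $w_i/a_i$. Every prefix $T_0$ has $\delta(T_0)\le0$, and we choose one with $|a(T_0)-a(S\cap R)|\le M$. Among the sets $T\subseteq R$ with
$$a(T)=a(S\cap R),\qquad f\big((S\setminus R)\cup T\big)=1,$$
choose one that minimizes $|T\triangle T_0|$.

We claim that $|T\triangle T_0|\le2M$. Consider the numbers $a_i$ for $i\in T_0\setminus T$ and $-a_i$ for $i\in T\setminus T_0$. Their total lies in $[-M,M]$. They can be ordered so that every partial sum does too: while both signs remain, take a term whose sign opposes the current sum.

If there were more than $2M$ terms, two of the first $2M+2$ partial sums, counting the empty one, would coincide. This gives a non-empty block of at most $2M+1$ terms with sum zero. Toggling these items in $T$ preserves $a(T)$, and by (3) it changes $w(T)$ by at most $1/2$. By (1) it preserves the value of $f$. This contradicts minimality and proves the claim.

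Now (3) gives $\delta(T)\le1/2$, so
$$w'(S)=w\big((S\setminus R)\cup T\big)-\delta(T)\ge\theta+\tfrac12 .$$
The case $f(S)=-1$ is symmetric, with $R$ in decreasing order. ∎

### 3.3 Rounding Ordinary Perceptrons

Put $\ell=\lceil\sqrt s\rceil$ and $\kappa=100\ell$. Let $H$ be the set of items heavier than $\ell$, so that $|H|\le\kappa$. List the set $L$ of remaining items by increasing weight.

Let $P$ be the longest prefix of $L$ that satisfies Lemma 3(b) for some $E$ with $|E|\le\kappa$. (The empty prefix qualifies.) Put $R=P\setminus E$ and $Q=L\setminus P$. Obtain $w'$ and $d$ from Lemma 4, taking $w'=w$ and $d=1$ if $R$ is empty.

Choose $\lambda\in[10\kappa,10\kappa+3]$ so that $\lambda d$ is an integer. Then $z_i=\lambda w'_i$ is an integer for $i\in R$. Round every other $\lambda w'_i$ up or down to an integer $z_i$, in such a way that $|z(Q)-\lambda w'(Q)|\le1$. Define
$$Z(S)=z(S)-\lfloor\lambda\theta\rfloor .$$
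All $z_i$ are non-negative and $\|Z\|_1=O(s^{3/2})$. It remains to show that $Z$ represents $f$.

Call $S$ *tame* if $|S\cap Q|\le\kappa$ or $|Q\setminus S|\le\kappa$. For tame $S$,
$$\big|Z(S)-\lambda(w'(S)-\theta)\big|\le|H|+|E|+\kappa+2<\lambda/2,$$
so $Z(S)$ has the correct sign.

Suppose $S$ is not tame, and let $q$ be the first item of $Q$. By the choice of $P$, the set $P\cup\{q\}$ satisfies Lemma 3(a) with some $E'$, and $w(E')\le\kappa w_q$. Translate the chain $t_0,\dots,t_m$ by adding the items of $L\setminus E'$ one at a time. Each shift is at most $\ell$, so the ranges of consecutive translates meet. Thus every number in $[\kappa w_q,\ w(L)-\kappa w_q]$ is at distance less than 1 from a subset sum of $L$. By (1), $\theta-w(S\cap H)$ is not such a number. This leaves two cases.

- If $\theta-w(S\cap H)<\kappa w_q$, delete items of $Q$ from $S$ until exactly $\kappa$ remain. Both $S$ and the resulting tame set $S'$ are positive examples, and $Z(S)\ge Z(S')>0$.
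- If $\theta-w(S\cap H)>w(L)-\kappa w_q$, add items of $Q$ to $S$ until exactly $\kappa$ are missing. Both $S$ and the resulting tame set $S'$ are negative examples, and $Z(S)\le Z(S')<0$.

This completes the upper bounds of Theorem 2.

## 4 Lower Bounds

The classes $\mathcal B_{k,s}$ grow with $s$, so it suffices to give examples along a geometric sequence of values of $s$. Two of the constructions use the Boolean Bohnenblust–Hille inequality (Blei, 2001; see Defant et al., 2019, inequality (2)).

**Lemma 5 (Blei)** *A real multilinear polynomial $p$ of degree at most $k$ satisfies $\|p\|_{2k/(k+1)}\le c_k\max_{\xi\in\{-1,1\}^n}|p(\xi)|$, where $c_k$ depends only on $k$.*

### 4.1 Ordinary Perceptrons

We construct $f\in\mathcal B_{1,O(N^2)}$ of size $\Omega(N^3)$. The idea is to force many triples of weights to have positive sum. Real weights can make each sum $O(1/N)$, but integers must make it at least 1.

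There are three groups $A_1,A_2,A_3$ of $2N$ inputs each, and $c=(c_1,c_2,c_3)$ counts the ones in each group. There are also ten *address* inputs, a $3\times3$ matrix $u$ and a bit $v$. An address is *valid* if every row and column of $u$ sums to $1-v$. Thus either $v=0$ and $u$ is a permutation matrix, or $v=1$ and $u=0$.

Assign a target $\tau(u)$ to each permutation matrix. The three even permutations receive the three cyclic shifts of $(2N,N,0)$, and the three odd ones receive the cyclic shifts of $(2N,0,0)$.

For $j=1,2$ there is an integer linear form $\Lambda_j$, with coefficients $O(N)$, such that $\Lambda_j(u)=\tau_j(u)-\tau_3(u)$ on all six permutations. Indeed, the nine cells correspond bijectively to the pairs of an even and an odd permutation, each pair sharing one cell. So we need a $3\times3$ array with prescribed row and column sums, where both lists have total zero. Add the prescribed row sums to the first column of a zero array, and the prescribed column sums to its first row.

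Let $f$ be the sign of the first non-zero entry in the following list:

1. the six forms (row or column sum of $u$) $+\,v-1$;
2. $c_1-c_3-\Lambda_1(u)$;
3. $c_2-c_3-\Lambda_2(u)$;
4. $g=2(c_1+c_2+c_3)/N-5-8v$.

Suppose all entries before $g$ vanish. If $v=1$ then $g\le-1$. If $v=0$ then $c-\tau(u)$ is a multiple of $(1,1,1)$. Since $\tau(u)$ contains both 0 and $2N$, this forces $c=\tau(u)$. Then $g=1$ for even $u$ and $g=-1$ for odd $u$.

Start with $p=g$ and work backwards through the list, replacing $p$ by $(\|p\|_1+1)g'+p$ for each earlier form $g'$. These forms are integer-valued, so the result satisfies $fp\ge1$. Two forms have norm $O(N)$ and the others, including $g$, have norm $O(1)$. Hence $\|p\|_1=O(N^2)$.

Now let an integer linear polynomial $Z$, with weights $z_i$, represent $f$. Choose any sets $Y_j\subseteq A_j$ of size $N$. For each permutation $u$ take the input with $v=0$ and $c=\tau(u)$, using $Y_j$ when $c_j=N$. Add the three positive values of $Z$ and subtract the three negative ones. The constants, addresses and full groups cancel, leaving
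$$z(Y_1)+z(Y_2)+z(Y_3)>0 .$$
Let $y_m$ be the sum of the $m$th smallest weights of the three groups. The $y_m$ are non-decreasing integers and $y_1+\dots+y_N>0$. So $y_m\ge1$ for $m\ge N$, and $z(A_1\cup A_2\cup A_3)>N$.

Fix the address $v=1$, $u=0$, and let $b$ be the value of $Z$ at $c=0$. We use three kinds of input.

- The input with $c=(2N,2N,2N)$ is negative, so $b<-N$.
- Inputs with $c=(0,1,0)$ are positive, so $z_i>-b>N$ for all $i\in A_2$.
- Inputs with $c=(0,2N,1)$ are negative, so $-z_j>b+z(A_2)>(2N-1)N$ for all $j\in A_3$.

Therefore $\|Z\|_1>2N^3$. Since $f$ has $n=6N+10$ inputs, this also shows that no rounding method for threshold functions can lose only a factor $o(n)$.

### 4.2 Second-Order Perceptrons

We construct $f\in\mathcal B_{2,O(N)}$ of size $\Omega(N^{5/2})$. We first define a partial function on which every integer representation takes large values. We then extend it to a whole cube, using a test for its domain that gives a quadratic polynomial no additional information.

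Let $N=4^m$ with $m\ge1$. For $b,u\in\mathbb F_2^{2m}$ put $\chi_b(u)=(-1)^{b\cdot u}$ and $\beta(b)=(-1)^{b_1b_2+\dots+b_{2m-1}b_{2m}}$. Every Fourier coefficient $\hat\beta(u)=E_b[\beta(b)\chi_b(u)]$ has magnitude $N^{-1/2}$ (Rothaus, 1976). In particular, $\beta$ takes each sign with probability at least $1/4$.

The *data* $x$ consist of five blocks of $N$ bits $x_{j,u}$, and we write $\xi_{j,u}=1-2x_{j,u}$. For a three-element set $J\subset[5]$, let $V_J$ be the set of data whose blocks in $J$ all equal the same vector $\pm\chi_b$ in the $\xi$ variables. Let $X=\bigcup_JV_J$. Any two triples intersect, so $\phi(x)=\beta(b)$ is well defined on $X$.

Each $V_J$ is an $\mathbb F_2$-linear space defined by $O(N)$ parity checks on at most four bits each. The checks equate the three blocks and impose $x_{j,u}+x_{j,u+e}+x_{j,e}+x_{j,0}=0$ for $j\in J$ and $u\ne0$, where $e$ is the first unit vector in the support of $u$.

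Define
$$q(x)=\sum_{j=1}^5\sum_b\beta(b)\Big(\frac1N\sum_u\xi_{j,u}\chi_b(u)\Big)^2=\frac1N\sum_{j,u,u'}\hat\beta(u+u')\,\xi_{j,u}\xi_{j,u'} ,$$
a relative of the Fourier-checking form of Aaronson (2010). The second expression gives $\|q\|_1=O(\sqrt N)$. By Parseval's identity, each block contributes at most 1 in magnitude, and a block equal to $\pm\chi_b$ contributes $\beta(b)$. So $|q|\le5$ everywhere and $\phi q\ge3-2=1$ on $X$.

Our test for $X$ combines the quadratic penalties of Rosenberg (1975) with secret sharing of the kind used in private circuits (Ishai et al., 2003).

**Lemma 6** *There are a non-negative integer-valued quadratic $\Pi(x,y)$ on Boolean inputs with $\|\Pi\|_1=O(N)$, a distribution of $y$ for each $x\in X$, and an absolute integer constant $K$ with the following properties.*

*(i) $\Pi(x,y)=0$ implies $x\in X$. For $x\in X$, the random $y$ always satisfies $\Pi(x,y)=0$.*

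*(ii) For every integer quadratic $Z(x,y)$, the function $E_yZ(x,y)$ agrees on $X$ with a quadratic in $x$ whose coefficients are multiples of $1/K$.*

*Proof.* A *share* is a tuple $(\sigma_J,v_J)_J$ with $\sigma_J\in\mathbb F_2$, $\sum_J\sigma_J=1$ and $v_J\in V_J$. The shares form an affine space. The string $y$ includes three tuples $(\sigma^t_J,v^t_J)_J$, for $t=1,2,3$, and bits $\rho^t_{J,i}$, where $i$ ranges over data positions. We impose three types of constraint over $\mathbb F_2$:

1. the parity checks stating that each tuple is a share;
2. $\rho^t_{J,i}=v^t_{J,i}+\sigma^t_Jx_i$;
3. $\rho^1_{J,i}+\rho^2_{J,i}+\rho^3_{J,i}=0$.

If they all hold, then $\sum_t\sigma_J^t=1$ for some $J$, and consequently $x=\sum_tv_J^t\in V_J$.

There are $O(N)$ constraints, each on at most ten bits. For each constraint, add to $y$ a new bit for every product of two or more of its bits. Enforce these products one multiplication at a time with the penalty $3c+ab-2ac-2bc$, which is non-negative on bits and vanishes exactly when $c=ab$. When the products are correct, the indicator that the constraint fails is an integer affine form in the old and new bits. Let $\Pi$ be the sum of all penalties and the squares of all these forms.

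Given $x\in X$, fix $J_0$ with $x\in V_{J_0}$. Choose two shares uniformly and independently. Choose the third so that $\sum_t(\sigma^t_J,v^t_J)$ is $(1,x)$ for $J=J_0$ and $(0,0)$ otherwise. It is a share, and any two of the three shares are independent and uniform, whatever $x$ is. Set the $\rho$ bits by the constraints of type 2, and set the product bits correctly. The constraints of type 3 then hold, which proves (i).

Under this distribution, the bits belonging to a constraint of type 1 or 2 are fixed functions of at most one data bit and $O(1)$ coordinates of one share. The bits belonging to a constraint of type 3 are fixed functions of one data bit and $O(1)$ coordinates of *any* two shares we choose.

Thus every monomial of degree at most 2 is a fixed Boolean function of at most two data bits and $O(1)$ coordinates of some two shares. Those coordinates are uniform on an affine space of bounded dimension that does not depend on $x$. The expectation of the monomial is therefore a function of at most two data bits, whose values are multiples of $1/K$ for a fixed power of two $K$. This proves (ii). ∎

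Add $N$ further inputs $o_1,\dots,o_N$, and let $f$ be the sign of
$$p=6\Big(\Pi(x,y)+\sum_io_i\Big)+q(x).$$
If the bracket is non-zero then $p\ge1$. Otherwise $x\in X$ and $\phi p\ge1$. Since $\|p\|_1=O(N)$, we have $f\in\mathcal B_{2,O(N)}$.

Let an integer quadratic $Z$ represent $f$. Apply Lemma 6(ii) to $Z(x,y,0)$ and express the result in the variables $\xi$. It has sign $\phi$ on $X$. Both $X$ and $\phi$ are invariant under $\xi\mapsto-\xi$, so its even part $g_0+G(\xi)$ also has sign $\phi$ on $X$. Here $g_0$ is a constant and $G$ is a homogeneous multilinear quadratic whose coefficients are multiples of $1/(4K)$. Norms of $G$ refer to these coefficients. Because $\phi$ takes both signs, $G\neq0$ and $|g_0|\le\|G\|_1$.

For a triple $J$, let $G_J$ consist of the terms of $G$ with both variables in the two blocks outside $J$. Put $\Gamma=\max_J\max_\xi|G_J(\xi)|$. Fix the blocks in $J$ to $\chi_b$, and average $g_0+G$ over negating the other two blocks together. The cross terms cancel, and we find that
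$$c_J(b)+G_J(\xi)\quad\text{has sign }\beta(b)\text{ for every }\xi,\tag{4}$$
where $c_J(b)$ collects $g_0$ and the terms inside $J$.

Since $G_J$ has mean zero, $c_J(b)$ has sign $\beta(b)$. As a function of $b$, it is a combination of characters whose coefficients have total magnitude at most $2\|G\|_1$. Hence
$$E_b|c_J(b)|=E_b[\beta(b)c_J(b)]\le2\|G\|_1/\sqrt N .$$
By (4), $|c_J(b)|\ge\max G_J$ when $\beta(b)=-1$, and $|c_J(b)|\ge-\min G_J$ when $\beta(b)=1$. Each case has probability at least $1/4$, so
$$\Gamma\le8\|G\|_1/\sqrt N.\tag{5}$$

Every term of $G$ occurs in some $G_J$. Thus $\Gamma>0$, and Lemma 5 gives $\|G\|_{4/3}=O(\Gamma)$. Non-zero coefficients have magnitude at least $1/(4K)$, so
$$\|G\|_1\le(4K)^{1/3}\|G\|_{4/3}^{4/3}=O(\Gamma^{4/3}).$$
Together with (5), this gives $\Gamma=\Omega(N^{3/2})$.

Finally, take a $J$ attaining $\Gamma$ and a $b$ with $\beta(b)=-1$. The function in (4) is negative everywhere, and its maximum and minimum differ by at least $\Gamma$. So it takes a value at most $-\Gamma$. That value is an average of values of $Z$ with $o=0$, and hence $Z(x,y,0)\le-\Gamma$ for some $(x,y)$.

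Turning on any one $o_i$ makes $Z$ positive. The monomials containing $o_i$ and no other $o_j$ therefore have coefficients of total magnitude at least $\Gamma$. Summing over $i$ gives $\|Z\|_1\ge N\Gamma=\Omega(N^{5/2})$.

This function needs only $O(N^2)$ non-zero real weights. At the order $k=2$ used in Jackson and Craven's experiments, the two measures of sparseness thus have different worst-case exponents.

### 4.3 The Number of Weights

Let $k\le3$, and let $f$ be the sign of $\prod_{j=1}^k(|x|-jN-\frac12)$ on $4N$ inputs, where $|x|$ counts the ones. At any input, the smallest factor has magnitude at least $1/2$ and the others at least $N/2$. The product has coefficient norm $O(N^k)$, so $f\in\mathcal B_{k,O(N)}$. We show that any real $Z$ of degree at most $k$ representing $f$ has $m=\Omega(N^k)$ monomials.

Scale $Z$ so that $\|Z\|_1=N$. If $|x|=jN$ with $1\le j\le k$, then at least $N$ single-bit flips change the sign of $Z(x)$. Each monomial is affected by at most $k$ of them, so $|Z(x)|\le k$.

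A random set of $N$ inputs contains a given monomial with probability $\Omega(1)$. Fix such a set $I$ for which the part $Z_I$ of $Z$ supported in $I$ has $\|Z_I\|_1=\Omega(N)$.

We now symmetrize over the other inputs (Minsky & Papert, 1969). For $x\in\{0,1\}^I$, let $A(x,t)$ be the average of $Z$ over the extensions of $x$ with $t$ ones in all. A product of $r$ inputs outside $I$ averages to $\binom{t-|x|}r/\binom{3N}r$. So $A(x,t)$ is a polynomial in $t$ of degree at most $k$, and its coefficient $\alpha$ of $t^k$ does not depend on $x$. Also $|A(x,jN)|\le k$ for $j=1,\dots,k$. Lagrange interpolation, evaluated at $t=|x|$, shows that
$$G(x)=Z_I(x)-\alpha P(x),\qquad\text{where }P(x)=\prod_{j=1}^k(|x|-jN),$$
is $O(1)$ on $\{0,1\}^I$.

The multilinear form of $G$ is then $O(1)$ on $[0,1]^I$. Extrapolating along lines through the center of this cube shows that it is $O(1)$ on $[-1,1]^I$. Lemma 5, applied with degree 3, gives $\|G\|_{3/2}=O(1)$. Furthermore, the univariate polynomial $G(t,\dots,t)$ is $O(1)$ on $[0,1]$, so the sum of the degree-$k$ coefficients of $G$ is $O(1)$.

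We may assume $m\le\frac12\binom Nk$. Let $\mathcal T$ be the set of monomials of $Z_I$. Hölder's inequality gives $\sum_{S\in\mathcal T}|G_S|=O(m^{1/3})$. At least $\frac12\binom Nk$ monomials of degree $k$ lie outside $\mathcal T$, and each has coefficient $-k!\,\alpha$ in $G$. The bound on the sum of the degree-$k$ coefficients now yields $|\alpha|N^k=O(m^{1/3})$. Consequently
$$\Omega(N)=\|Z_I\|_1\le\sum_{S\in\mathcal T}|G_S|+|\alpha|\,\|P\|_1=O(m^{1/3}),$$
so $m=\Omega(N^3)$. In either case $m=\Omega(N^k)$.

For $k>3$, multiply the third-order example by $\prod_{i=1}^{k-3}(1-2y_i)$, where the $y_i$ are new inputs. The product lies in $\mathcal B_{k,O(N)}$. If $Z(x,y)$ of degree at most $k$ represents it, then $\sum_y(-1)^{|y|}Z(x,y)$ represents the third-order example. Up to sign, this sum is the coefficient of $y_1\cdots y_{k-3}$ in $Z$. It has degree at most 3 and no more monomials than $Z$, so $Z$ has $\Omega(N^3)$ monomials.

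Size is at least the number of non-zero weights, so this completes the proof of Theorem 2.

## 5 Future Work

Our bounds treat $k$ as a constant, and we have not determined the best dependence on $k$ when it grows with $s$. Our lower bounds also require the representation to have the same order as the weak hypotheses. It would be interesting to know how much smaller a perceptron can become when slightly longer conjunctions are allowed.
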